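# Max-Sum Diversification, Matroid Oracles and the Price of a Relaxed Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polynomial-time guarantees for max-sum diversification deteriorate with the parameter $\alpha$ of the relaxed triangle inequality. We determine what it costs to remove this dependence under a matroid constraint. For every fixed $\rho>1$, approximating the sum of distances within $\rho$ on $n$ items takes $n^{\Theta(\alpha\log n)}$ independence queries. Every fixed ratio below $2\alpha$ already needs $n^{\Omega(\log n)}$ queries. The lower bounds use no complexity assumption. They hold for randomized algorithms, even when all distances are $1$ or $2\alpha$ and are known in advance.

## Introduction

A short list of search results should be relevant without being repetitive. Borodin, Lee and Ye [7] model this by maximizing a monotone submodular function plus the sum of the pairwise distances, and they obtain a 2-approximation for metrics. Many dissimilarity measures are only $\alpha$-semi-metrics, meaning that $d(u,v)\le\alpha(d(u,w)+d(w,v))$ for some $\alpha\ge1$. For these, Abbasi Zadeh and Ghadiri [2] obtain the ratio $2\alpha$ under a cardinality constraint and $2\alpha^2$ under a matroid constraint. Their results suggest a question:

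> How much work is needed to beat $2\alpha$, and how much to reach a ratio that does not depend on $\alpha$?

For the sum of distances over a matroid, Ghadiri, Santiago and Shepherd [10] give the ratio $O(\alpha^{3/2})$. They also show that no polynomial-time algorithm beats $2\alpha$, assuming the planted clique conjecture. For metrics with a cardinality constraint, Abboud et al. [3] give an approximation scheme running in time $n^{O(\log n)}$, which is optimal under a strong planted clique hypothesis. Manurangsi and Raghavendra [12] prove related trade-offs for dense constraint satisfaction. The hardness results of [3, 10] need only a uniform matroid, but they are conditional, and their exponents do not grow with $\alpha$.

We answer the question unconditionally for matroids given by an independence oracle. The main result is Theorem 2. Together with the algorithm of Theorem 3, it shows that for $1<\rho\le\alpha$ and large $n$, the number of queries needed to approximate the sum of distances within $\rho$ lies between
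$$n^{\Omega\left(\frac{\alpha\log n}{\rho^6\log 2\rho}\right)}\qquad\text{and}\qquad n^{O\left(\frac{\alpha\log n}{(\rho-1)\log\rho}\right)}.$$
Theorem 1 covers all ratios below $2\alpha$. The exponent is thus determined at both ends of the range. It is $\Theta(\alpha\log n)$ for fixed $\rho>1$, and $\Theta(\log n/\log\alpha)$ for $\rho=\theta\alpha$ with fixed $0<\theta<2$ and large $\alpha$. The same holds with a submodular term when $\rho>1+e/(e-1)$.

The proofs hide one good solution in a matroid of Balcan and Harvey [4]. This requires a distance function under which every good set overlaps a member of a huge, nearly disjoint family. We build one by combining a row-versus-column test for matrices with the low-degree test of Raz and Safra [13]. The first test supplies the factor $\log n$, in the spirit of birthday repetition [1]. The second supplies the factor $\alpha$.

## Problem 1. Beating the Ratio $2\alpha$

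Let $d$ be an $\alpha$-semi-metric on a set $U$ of $n$ items. Let $\mathcal M=\langle U,\mathcal F\rangle$ be a matroid, $f$ a non-negative monotone submodular function, and $\lambda\ge0$. Write $d(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$. We seek a set $S$ that
$$\text{maximizes }\ \phi(S)=f(S)+\lambda d(S)\qquad\text{subject to }\ S\in\mathcal F.$$
A *$\rho$-approximation* is a randomized algorithm that always returns an independent set $S$, with $\mathbb E\,\phi(S)\ge\phi(O)/\rho$ for an optimal set $O$. It is given $\alpha$ and all of $d$. We count its independence queries in the worst case. Throughout, $c$ denotes a positive absolute constant, and "large $n$" means large in terms of the other parameters.

Our hard instances have $f=0$ and $\lambda=1$, and come from a graph on $U$. Distinct items are at distance $2\alpha$ if they are adjacent, and at distance $1$ otherwise. This is always an $\alpha$-semi-metric. If $S$ spans $e(S)$ edges, then
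$$d(S)=\binom{|S|}2+(2\alpha-1)e(S).$$
Adding loops to the matroid brings an instance up to any larger size $n$.

Both constructions use a number $\varepsilon\le1/32$ whose reciprocal is a power of two. Put
$$\gamma=\varepsilon^2/16,\qquad\beta=\varepsilon^7,\qquad Q=\varepsilon^{-70},\qquad F=\mathbb F_Q.$$
We begin with a standard form of the Johnson bound.

**Lemma 1.** *In a measure space of total mass at most 1, suppose that $t$ sets have measure at least $\theta>0$ each, and that their pairwise intersections have measure at most $\theta^2/2$. Then their measures sum to at most 2. In particular $t\le2/\theta$.*

*Proof.* Let $\sigma\ge t\theta$ be the sum. Cauchy–Schwarz, applied to the sum of the indicator functions, gives $\sigma^2\le\sigma+t^2\theta^2/2\le\sigma+\sigma^2/2$. ∎

The matroids in the next lemma are due to Balcan and Harvey [4]. We include a proof for our parameters.

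**Lemma 2.** *Let $\beta k$ be a positive integer. Let $\mathcal K$ be a family of $k$-subsets of a ground set, any two of which share at most $\beta^2k/8$ elements. There are matroids $\mathcal M_0$ and $\mathcal M_K$, $K\in\mathcal K$, such that:*

*(a) every independent set $S$ of $\mathcal M_0$ has $|S|\le k$ and $|S\cap K|\le\beta k$ for all $K\in\mathcal K$;*

*(b) $K$ is independent in $\mathcal M_K$;*

*(c) for each set $X$, at most $4/\beta$ of the matroids $\mathcal M_K$ disagree with $\mathcal M_0$ about the independence of $X$.*

*Proof.* Put $b=\beta k$, $h=\beta^2k/8$ and $\tau=2/\beta$, so that $\tau h=b/4$. For $J\subseteq\mathcal K$, let $A(J)$ be the union of its members. Define
$$g(J)=|A(J)|-(k-b)|J|,\qquad s_I(J)=g(J)-|I\cap A(J)|.$$
For $|J|\le2\tau$ we have
$$g(J)\ge b|J|-h\binom{|J|}2\ge b|J|/2.\tag{1}$$
Call $I$ independent in $\mathcal M_0$ if $|I|\le k$ and $s_I(J)\ge0$ whenever $|J|\le\tau$. This family contains $\emptyset$ and is closed under taking subsets.

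To check the exchange axiom, let $I,I'$ be independent with $|I|<|I'|$. The function $s_I(J)=|A(J)\setminus I|-(k-b)|J|$ is integer-valued and submodular. By (1) it is positive for $\tau\le|J|\le2\tau$, because $|I|<k$. Hence the sets $J$ with $|J|\le\tau$ and $s_I(J)=0$ are closed under union. Let $J^*$ be the largest of them, possibly empty. Since $|I'\cap A(J^*)|\le|I\cap A(J^*)|$, some $u\in I'\setminus I$ lies outside $A(J^*)$. Then $I+u$ is independent.

Define $\mathcal M_K$ in the same way from $\mathcal K\setminus\{K\}$. Part (a) follows from $g(\{K\})=b$. For (b), if $K\notin J$ and $|J|\le\tau$, then $|K\cap A(J)|\le h|J|\le g(J)$.

For (c), suppose that $\mathcal M_0$ and $\mathcal M_K$ disagree about $X$. Then $|X|\le k$, and some $J\ni K$ with $|J|\le\tau$ has $s_X(J)<0\le s_X(J\setminus\{K\})$. Therefore
$$0>s_X(J)-s_X(J\setminus\{K\})\ge b-\tau h-|X\cap K|,$$
so $|X\cap K|\ge\beta k/2$. Apply Lemma 1 to these sets $X\cap K$, giving each element of $X$ mass $1/k$. ∎

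**Lemma 3.** *Fix $d$ and a subfamily $\mathcal K'\subseteq\mathcal K$. Suppose that for each $K\in\mathcal K'$, the optimum over $\mathcal M_0$ is at most $\eta$ times the optimum over $\mathcal M_K$, where $\eta+\varepsilon<1/\rho$. Then every $\rho$-approximation makes more than $|\mathcal K'|/Q$ queries. The same holds if each matroid is replaced by its direct sum with one fixed matroid.*

*Proof.* Suppose that an algorithm makes at most $|\mathcal K'|/Q$ queries. Fix its random bits and run it on $\mathcal M_0$. By Lemma 2(c), its run on $\mathcal M_K$ is identical for all but a fraction $4/(\beta Q)\le\varepsilon$ of the sets $K\in\mathcal K'$. Averaged over $K$ and the random bits, it therefore obtains at most a fraction $\eta+\varepsilon$ of the optimum. ∎

The next lemma finds a subspace inside a good solution. Its first half is the dependent random choice argument from the Balog–Szemerédi–Gowers theorem (see [14]), and its use here is related to approximate duality [6]. What matters for us is that the fraction it captures does not shrink as the field grows. We use Plünnecke's inequality [14]: if a finite set $Z$ in an abelian group has $|2Z|\le L|Z|$, then $|4Z|\le L^4|Z|$. Here $jZ$ is the $j$-fold sumset.

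**Lemma 4.** *Let $H$ be a random subspace, with any distribution, of a finite vector space over $F$. Put $T_\theta=\{v:\Pr[v\in H]\ge\theta\}$. Let $N$ be a power of $Q$ with $|T_\gamma|\le\varepsilon^{-6}N$. Then every $A\subseteq T_\varepsilon$ with $|A|\ge\varepsilon N$ has at least $\varepsilon^2N/4$ elements in some subspace of size at most $N$.*

*Proof.* Call an ordered pair $(v,v')\in A^2$ *weak* if $\Pr[v,v'\in H]<\gamma$. The span of a pair that is not weak lies in $T_\gamma$. Let $Y=A\cap H$, and let $w(Y)$ count the weak pairs in $Y^2$. Then
$$\mathbb E\big[|Y|^2-8w(Y)\big]\ge(\varepsilon^2-8\gamma)|A|^2=\varepsilon^2|A|^2/2.$$
So we can fix an outcome with $|Y|\ge\varepsilon^2N/2$ and $w(Y)\le|Y|^2/8$. Let $X$ consist of the elements of $Y$ with at most $|Y|/4$ weak partners in $Y$. Then $|X|\ge|Y|/2\ge\varepsilon^2N/4$.

Let $Z$ be the set of all scalar multiples of elements of $X$. Take $z,z'\in Z$, multiples of $v,v'\in X$. At least $|Y|/2$ elements $y\in Y$ are weak partners of neither $v$ nor $v'$. Each gives a different representation $z+z'=(z+y)+(z'-y)$ as a sum of two elements of $T_\gamma$. Thus
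$$|2Z|\le2|T_\gamma|^2/|Y|\le4\varepsilon^{-14}N\le\varepsilon^{-17}|Z|.\tag{2}$$
Plünnecke's inequality gives $|4Z|\le\varepsilon^{-68}|Z|<Q|Z|$.

Now let $v\in3Z$. The $Q$ translates $\mu v+Z$, $\mu\in F$, lie in $4Z$, so two of them meet. Hence a nonzero multiple of $v$ lies in $Z-Z=2Z$, and so $v\in2Z$. It follows that $4Z=3Z=2Z$, so $2Z$ is a subspace containing $X$. Its size is a power of $Q$, and by (2) it is less than $QN$. ∎

**Theorem 1.** *Let $0<\delta\le1$ and $1\le\rho\le(2-\delta)\alpha$. For large $n$, every $\rho$-approximation makes at least $n^{c\log n/\log(2\rho/\delta)}$ queries.*

*Proof.* Choose $\varepsilon$ with $\delta/(64\rho)<\varepsilon\le\delta/(32\rho)$. Put $r=\lfloor\log n/(2\log Q)\rfloor$ and $k=Q^r$. The ground set is $F^r\times F^r$. Two distinct vectors are adjacent if they are orthogonal under the form
$$\omega\big((a,u),(a',u')\big)=a\cdot u'-a'\cdot u.$$
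Let $\mathcal K$ consist of all $r$-dimensional subspaces. Any two share at most $k/Q$ vectors, so Lemma 2 applies. Let $\mathcal K'$ consist of the subspaces $\{(a,Ma):a\in F^r\}$ for symmetric matrices $M$. These $Q^{r(r+1)/2}$ sets are cliques, each of value $2\alpha\binom k2$.

We claim that every independent set $S$ of $\mathcal M_0$ has $e(S)<\varepsilon k^2$. Extend $S$ to any set $S'$ of $k$ vectors, and let $H=v^\perp$ for a uniformly random $v\in S'$.

To bound $T_\gamma$, choose $u$ uniformly from the $k^2$ vectors. For nonzero $v$, the events $\omega(u,v)=0$ have probability $1/Q$. Two such events are independent unless their vectors $v$ are proportional. Hence $\Pr_H[u\in H]$, as a function of $u$, has mean at most $1/Q+1/k\le\gamma/2$ and variance at most $1/k$. By Chebyshev's inequality,
$$|T_\gamma|\le4k/\gamma^2\le\varepsilon^{-6}k.$$
Summing degrees gives $2e(S)\le k|S\cap T_\varepsilon|+\varepsilon k^2$. If $e(S)\ge\varepsilon k^2$, Lemma 4 therefore applies to $A=S\cap T_\varepsilon$ with $N=k$. It puts at least $\varepsilon^2k/4>\beta k$ elements of $S$ in a member of $\mathcal K$, contrary to Lemma 2(a). This proves the claim.

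Since $k^2\le4\binom k2$, we may take $\eta=1/(2\alpha)+4\varepsilon$ in Lemma 3. Indeed,
$$\eta+\varepsilon\le\frac{1-\delta/2}{\rho}+\frac{5\delta}{32\rho}<\frac1\rho.$$
So more than $Q^{r(r+1)/2-1}$ queries are needed. The theorem follows because $\log Q=O(\log(2\rho/\delta))$. ∎

The threshold $2\alpha$ cannot be raised. In the local search analysis of [2], the second factor $\alpha$ arises only when the local optimum is within two swaps of $O$. Trying all double swaps at the end removes that case. Accepting only swaps that gain a factor $1+\delta/(\alpha n)$ then gives the ratio $2\alpha+\delta$ with polynomially many queries.

## Problem 2. Reaching a Ratio Independent of $\alpha$

We keep the objective and now think of $\rho$ as fixed while $\alpha$ grows.

**Theorem 2.** *Let $1\le\rho\le\alpha$. For large $n$, every $\rho$-approximation makes at least*
$$n^{\,c\,\alpha\log n/(\rho^6\log2\rho)}$$
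*queries.*

When $\alpha$ is large, a set of edge density $1/q$ is already valuable if $q$ is a small multiple of $\alpha$. We hide such sparse sets instead of cliques. For fixed $\rho$, this multiplies the logarithm of the number of hiding places by $\Omega(q)$.

Choose $\varepsilon$ with $1/(64\rho)<\varepsilon\le1/(32\rho)$. If $\alpha<2^{11}\varepsilon^{-6}$, then Theorem 1 with $\delta=1$ gives the result, so assume otherwise. Let $q$ be the largest power of two with $q\le\varepsilon\alpha$, and put
$$D=\varepsilon\gamma^2q/8=2^{-11}\varepsilon^5q.$$
Then $D$ is a positive integer, $2D<q$, and
$$D\ge2^{-12}\varepsilon^6\alpha,\qquad\frac Dq+\frac1Q\le\frac{\gamma^2}2,\qquad\frac D{q^3}+\frac1Q\le\frac{\beta^2}8,\qquad\frac1{\varepsilon q^2}\le\gamma.\tag{3}$$

Let $t$ be a positive multiple of $\log_2q$. The field $E$ with $Q^t$ elements contains both $F$ and $\mathbb F_q$. Put
$$r=t\binom{D+2}2,\qquad N=Q^r,\qquad k=q^3N.$$
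Fix an $F$-linear injection $\iota:E\to F^r$, and write $\langle y,z\rangle=y\cdot\iota(z)$ for $y\in F^r$ and $z\in E$. For a tuple $z\in E^r$ we apply this coordinatewise, obtaining $\langle y,z\rangle\in F^r$.

A *plane* will mean one of the $q^3$ sets $\{x\in\mathbb F_q^3:x_3=c_0+c_1x_1+c_2x_2\}$. Each point lies on $q^2$ planes. For a plane $\pi$, let $\mathcal P_\pi$ be the space of functions $\pi\to E$ given by polynomials over $E$ of total degree at most $D$. Then $|\mathcal P_\pi|=N$. By the Schwartz–Zippel lemma, a nonzero member of $\mathcal P_\pi$ vanishes on at most a fraction $D/q$ of $\pi$.

Our graph is bipartite, with $q^3N^2$ items on each side.

- The *left items* are the triples $(\pi,a,u)$ with $\pi$ a plane, $a\in F^r$ and $u\in\mathcal P_\pi$.
- The *right items* are the triples $(x,y,w)$ with $x\in\mathbb F_q^3$ and $y,w\in F^r$.
- Two such items are adjacent if $x\in\pi$ and $\langle y,u(x)\rangle=a\cdot w$.

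For each $r$-tuple $G$ of trivariate polynomials over $E$ of degree at most $D$, define
$$K_G=\{(\pi,a,a\cdot G|_\pi):\pi\text{ a plane},\ a\in F^r\},\qquad R_G=\{(x,y,\langle y,G(x)\rangle):x\in\mathbb F_q^3,\ y\in F^r\}.$$
Both sets have $k$ items. An item of $K_G$ is adjacent to an item of $R_G$ whenever $x\in\pi$, so
$$e(K_G\cup R_G)=k^2/q.\tag{4}$$

Let $G\ne G'$. A nonzero coordinate of $G-G'$ vanishes identically on at most $D$ planes, since each such plane contributes a linear factor. On any other plane, $a\cdot(G-G')$ vanishes identically for at most a fraction $1/Q$ of the vectors $a$. By (3), $|K_G\cap K_{G'}|\le\beta^2k/8$.

On the left items we therefore use the matroids of Lemma 2 for the family $\mathcal K=\{K_G\}$. On the right items we use the partition matroid that allows one item for each pair $(x,y)$. The constraint is the direct sum of the two sides.

For the next three lemmas, let $S$ be a set of at most $k$ left items, and let $R=\{(x,y,w(x,y))\}$ be a basis of the partition matroid. Assume that
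$$e(S\cup R)\ge4\varepsilon k^2/q.\tag{5}$$
We will show that $S$ has a large intersection with some $K_G$.

**Lemma 5.** *There are a set $\Pi$ of at least $\varepsilon q^3$ planes and tuples $P_\pi\in\mathcal P_\pi^{\,r}$ such that for each $\pi\in\Pi$:*

*(a) $(\pi,a,a\cdot P_\pi)\in S$ for at least $\varepsilon^2N/4$ vectors $a$;*

*(b) $\langle y,P_\pi(x)\rangle=w(x,y)$ for at least a fraction $\varepsilon/2$ of the pairs $(x,y)\in\pi\times F^r$.*

*Proof.* Fix a plane $\pi$, and identify its left items with the $F$-space $F^r\times\mathcal P_\pi$. For uniformly random $(x,y)\in\pi\times F^r$, consider the subspace
$$H=\{(a,u):\langle y,u(x)\rangle=a\cdot w(x,y)\},$$
and define $T_\theta$ as in Lemma 4. An item $v$ has exactly $(k/q)\Pr[v\in H]$ neighbors in $R$.

If $u\ne u'$ and both $(a,u)$ and $(a,u')$ lie in $H$, then $\langle y,u(x)-u'(x)\rangle=0$. This has probability at most $D/q+1/Q\le\gamma^2/2$. By Lemma 1, for each $a$ the set $T_\gamma$ contains at most $2/\gamma$ items $(a,u)$, and their probabilities sum to at most 2. Hence $|T_\gamma|\le2N/\gamma\le\varepsilon^{-6}N$, and at most $2Nk/q$ edges join $T_\gamma$ to $R$.

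Let $A_\pi=S\cap T_\varepsilon$, and let $\Pi$ consist of the planes with $|A_\pi|\ge\varepsilon N$. The items of $S$ outside all the sets $A_\pi$ contribute at most $\varepsilon k^2/q$ edges. So do the sets $A_\pi$ with $\pi\notin\Pi$, taken together. By (5), $|\Pi|\cdot2Nk/q\ge2\varepsilon k^2/q$, that is, $|\Pi|\ge\varepsilon q^3$.

For $\pi\in\Pi$, Lemma 4 gives a set $X\subseteq A_\pi$ with $|X|\ge\varepsilon^2N/4$ inside a subspace $L$ of size at most $N$. The projection of $L$ to $F^r$ has at least $\gamma|X|/2>N/Q$ elements, so it is all of $F^r$. Thus $L$ is the graph of a linear map $a\mapsto a\cdot P_\pi$, which proves (a).

Either $L\subseteq H$ or $|L\cap H|\le N/Q$. Therefore
$$\varepsilon|X|\le\mathbb E|X\cap H|\le\Pr[L\subseteq H]\,|X|+N/Q,$$
and $\Pr[L\subseteq H]\ge\varepsilon/2$. The inclusion $L\subseteq H$ is equivalent to the equation in (b). ∎

Call distinct planes $\pi,\pi'\in\Pi$ *consistent* if $P_\pi=P_{\pi'}$ on $\pi\cap\pi'$. In particular, parallel planes are consistent. The next two lemmas adapt the analysis of Raz and Safra [13] to tuples over $E$. The use of a largest independent set to find a clique follows [11].

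**Lemma 6.** *There is a set $C\subseteq\Pi$ of at least $\gamma\varepsilon q^3/2$ pairwise consistent planes.*

*Proof.* Put $m=|\Pi|$. Let $\nu(x,y)$ count the planes of $\Pi$ through $x$ that satisfy the equation in Lemma 5(b). Then $\sum_x\mathbb E_y\,\nu(x,y)\ge\varepsilon q^2m/2$, so Cauchy–Schwarz gives
$$\sum_x\mathbb E_y\,\nu(x,y)^2\ge\varepsilon^2qm^2/4=4\gamma qm^2.$$
Expand the left side over ordered pairs of planes. Equal planes contribute at most $mq^2$ in total. A consistent pair contributes at most $q$. An inconsistent pair meets in a line, on which its two tuples agree at no more than $D$ points, so it contributes at most $D+q/Q$. By (3), the number of ordered consistent pairs is at least
$$(4\gamma-q/m-D/q-1/Q)m^2\ge2\gamma m^2.$$
In the graph of consistent pairs, repeatedly delete vertices of degree below $\gamma m$. This leaves a nonempty induced subgraph $\Gamma$ of minimum degree at least $\gamma m$.

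A common neighbor of two inconsistent planes either misses their common line or contains one of its at most $D$ points of agreement. At most $q^2$ planes miss the line, because being parallel to it is a nontrivial linear condition on $(c_1,c_2)$. So the number of common neighbors is at most
$$(D+1)q^2\le\varepsilon\gamma^2q^3/4\le\gamma^2m/4.$$

Let $I$ be a largest set of pairwise inconsistent planes in $\Gamma$. Lemma 1, applied to their neighborhoods, gives $|I|\le2/\gamma$. Fix $\pi_0\in I$, and let $C$ consist of its neighbors in $\Gamma$ that have no other neighbor in $I$. Then
$$|C|\ge\gamma m-(2/\gamma)(\gamma^2m/4)=\gamma m/2.$$
Two inconsistent members of $C$ could replace $\pi_0$ and enlarge $I$. So $C$ is pairwise consistent. ∎

**Lemma 7.** *There is a tuple $G$ of degree at most $D$ with $G|_\pi=P_\pi$ for all $\pi\in C$.*

*Proof.* There are $q^2$ parallel classes, each of $q$ planes. Call a class *rich* if more than $2D$ of its planes lie in $C$. The other classes contain at most $2Dq^2\le|C|/2$ members of $C$. Hence there are at least $|C|/(2q)>2D$ rich classes.

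Choose linear coordinates $\xi_1,\xi_2,\xi_3$ on $\mathbb F_q^3$ such that the level sets of $\xi_1$ and of $\xi_2$ form two rich classes. Take $D+1$ planes of $C$ in the first class. Lagrange interpolation in $\xi_1$ gives a tuple $G$ that equals $P_\pi$ on each of them. It has degree at most $D$ in $\xi_1$ and total degree at most $2D$.

Let $\pi\in C$ belong to the second class. On each line of $\pi$ along which only $\xi_1$ varies, $G-P_\pi$ has degree at most $D$. By consistency it has $D+1$ zeros there. Thus $G=P_\pi$ on $\pi$.

Any other $\pi\in C$ is covered by lines on which $\xi_2$ is not constant. On each of them, $G-P_\pi$ has degree at most $2D$, and the second class supplies more than $2D$ zeros. So again $G=P_\pi$ on $\pi$.

Finally, suppose that a coordinate of $G$ has degree $D'$ with $D<D'\le2D$. Since $2D<q$, its restriction to any plane of $C$ has degree at most $D$ as a formal polynomial. Its homogeneous part of degree $D'$ is therefore divisible by the form $x_3-c_1x_1-c_2x_2$ of every rich class. There are more than $2D$ such forms, a contradiction. ∎

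We can now finish the argument.

*Proof of Theorem 2.* Let $S$ be independent in $\mathcal M_0$, and let $R$ be a basis of the partition matroid. If (5) held, Lemmas 5–7 would give a tuple $G$ with
$$|S\cap K_G|\ge\frac{\gamma\varepsilon q^3}2\cdot\frac{\varepsilon^2N}4=\frac{\varepsilon^5k}{128}>\beta k,$$
contrary to Lemma 2(a). So (5) fails, and since $q\le\varepsilon\alpha$,
$$d(S\cup R)\le2k^2+8\alpha\varepsilon k^2/q\le5\varepsilon\cdot2\alpha k^2/q.$$
With $\mathcal M_{K_G}$ on the left, the set $K_G\cup R_G$ is feasible, and by (4) its value is at least $2\alpha k^2/q$. As $6\varepsilon<1/\rho$, Lemma 3 applies with $\eta=5\varepsilon$ and $\mathcal K'=\mathcal K$. The number of queries exceeds
$$\frac{|\mathcal K|}Q=Q^{tr\binom{D+3}3-1}=Q^{r^2(D+3)/3-1}\ge Q^{r^2D/3}.$$
Take the largest admissible $t$ with $2q^3N^2\le n$. Then $r=(1-o(1))\log n/(2\log Q)$, so the logarithm of this bound is at least
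$$(1-o(1))\frac{D\log^2n}{12\log Q}.$$
Finally, $D=\Omega(\alpha/\rho^6)$ by (3), and $\log Q=O(\log2\rho)$. ∎

## Problem 3. Matching the Lower Bounds

We now maximize $d(S)$ over a matroid of rank $p$ within a given ratio $\rho>1$. Enumerating samples and solving a convex program for each is the method of Barman [5], which was applied to dispersion in [3]. We weight the samples so that the exponent is linear in $\alpha$.

Identify sets with their indicator vectors, and let $\mathcal B$ be the convex hull of the bases. For $x\in\mathcal B$, put $d_u(x)=\sum_vd(u,v)x_v$ and $d(x)=\frac12\sum_ux_ud_u(x)$. Averaging the relaxed triangle inequality with the weights $x_w/p$ gives
$$d(u,v)\le\frac\alpha p\big(d_u(x)+d_v(x)\big).\tag{6}$$
Let
$$\kappa=\frac{\rho+3}4,\qquad s=\left\lceil\frac{32\alpha\ln(n+1)}{(\rho-1)\ln\kappa}\right\rceil.$$

**Algorithm 1. Weighted sampling**

*Input:* $U$, $d$, $\mathcal M$ and $\rho$. *Output:* a basis.

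1. If $p<4\alpha\rho/(\rho-1)$, enumerate all bases and return the best.
2. Take any basis $B$. Greedily find a basis $B'$ maximizing $W=\sum_{u\in B'}d_u(B)$. If $W=0$, return $B$.
3. Put $\ell_u=d_u(B)+W/p$ and $x^*=(B+B')/2$.
4. For each sequence $o_1,\dots,o_j$ in $U$ with $0\le j\le s$:
   - Put $z_u=\frac{2W}s\sum_id(u,o_i)/\ell_{o_i}$.
   - Maximize $z\cdot x-2Wt$ subject to $x\in\mathcal B$, $t\ge0$, and $z_u\le\kappa d_u(x)+t\ell_u$ for all $u$.
   - If the solution has $d(x)>d(x^*)$, set $x^*=x$.
5. Round $x^*$ by Lemma 8 and return the result.

**Theorem 3.** *Algorithm 1 is a $\rho$-approximation for $f=0$. Up to a polynomial factor, its running time is*
$$n^{O\left(\frac{\alpha\log n}{(\rho-1)\log\rho}+\frac{\alpha\rho}{\rho-1}\right)}.$$
*For general $f$, the ratio $\rho+e/(e-1)$ is attainable in the same time.*

We use the swap rounding of [9]. Its analysis for semi-metrics is essentially that of [10].

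**Lemma 8.** *Any $x\in\mathcal B$ can be rounded in polynomial time to a random basis $S$ with $\mathbb E\,d(S)\ge(1-2\alpha/p)\,d(x)$.*

*Proof.* Write $x=\sum_i\mu_iB_i$ as a convex combination of bases, and put $g(A)=\sum_{u\in A}d_u(x)$. We merge $B_1,B_2,\dots$ in order.

To merge bases $A,A'$ of weights $\mu,\mu'$, repeatedly pick $u\in A\setminus A'$ and $v\in A'\setminus A$ such that $A-u+v$ and $A'-v+u$ are both bases. Make the first exchange with probability $\mu'/(\mu+\mu')$, and the second otherwise. The fractional point moves along $\mathbf 1_u-\mathbf 1_v$ by an amount with mean zero and variance $\mu\mu'$. So its value drops by $\mu\mu'd(u,v)$ in expectation.

Each element takes part in at most one exchange during a merge. By (6), the expected loss of the merge is at most $(\alpha/p)\mu\mu'(g(A)+g(A'))$. Merging preserves the expectation of the weighted sum of the bases. Hence the total expected loss is at most
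$$\frac\alpha p\sum_{i<j}\mu_i\mu_j\big(g(B_i)+g(B_j)\big)\le\frac\alpha p\sum_i\mu_ig(B_i)=\frac{2\alpha}p\,d(x).\qquad∎$$

*Proof of Theorem 3.* Step 1 is exact. If $W=0$, then (6) shows that every basis has value zero. Otherwise $\ell\cdot x\le2W$ on $\mathcal B$, and (6) gives $d(u,v)\le\alpha\ell_u\ell_v/W$. Step 3 ensures that $d(x^*)\ge W/4$.

For the analysis, make $s$ independent draws. Each draw selects $o\in O$ with probability $\ell_o/(2W)$, and selects nothing with the remaining probability. For the resulting sequence, $z_u$ is the average of $s$ independent variables $Z\in[0,2\alpha\ell_u]$ of mean $d_u(O)$. By convexity and the inequality $\kappa-1\le\kappa\ln\kappa$,
$$\mathbb E\,\kappa^{Z/(2\alpha\ell_u)}\le\exp\left(\frac{(\kappa-1)d_u(O)}{2\alpha\ell_u}\right)\le\kappa^{\kappa d_u(O)/(2\alpha\ell_u)}.$$
Let $t_0\ge0$ be the least value for which $(O,t_0)$ is feasible in Step 4. Multiplying over the draws and summing over $u$ gives $\mathbb E\,\kappa^{st_0/(2\alpha)}\le n+1$. By Jensen's inequality,
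$$\mathbb E\,t_0\le\frac{2\alpha\ln(n+1)}{s\ln\kappa}\le\frac{\rho-1}{16}.$$
Also $\mathbb E\sum_{u\in O}z_u=2d(O)$. So for some sequence, the optimal solution $(x,t)$ of the linear program satisfies
$$2\kappa d(x)\ge z\cdot x-2Wt\ge2d(O)-(\rho-1)W/8.$$
Since $d(x)\le d(x^*)$ and $W\le4d(x^*)$, we get $d(O)\le\frac{\rho+1}2d(x^*)$. After Step 1 we have $1-2\alpha/p\ge(\rho+1)/(2\rho)$, so Lemma 8 gives the ratio $\rho$.

Each linear program can be solved in polynomial time by the ellipsoid method. The time bound follows from $\ln\kappa\ge\frac14\ln\rho$.

For general $f$, also run the polynomial-time $e/(e-1)$-approximation of [8] for monotone submodular maximization over a matroid. Return the set with the larger value of $\phi$. Adding the two guarantees gives the stated ratio. ∎

## Conclusion

Over a general matroid, the dependence on $\alpha$ in the guarantees of [2] can be moved from the ratio to the exponent of the running time, but it cannot be removed. Every fixed ratio below $2\alpha$ needs quasi-polynomially many queries, and a constant ratio costs $n^{\Theta(\alpha\log n)}$ queries. For intermediate ratios such as $\rho=\sqrt\alpha$, our upper and lower exponents differ by a factor polynomial in $\rho$. It remains open whether the exponent $\alpha\log n/(\rho\log\rho)$ is optimal throughout the range $2\le\rho\le\alpha$.

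## References

1. S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.
2. S. Abbasi Zadeh and M. Ghadiri. Max-sum diversification, monotone submodular functions and semi-metric spaces. arXiv:1511.02402, 2015.
3. A. Abboud, V. Cohen-Addad, E. Lee, and P. Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. In *ICALP*, 2022. arXiv:2203.01857.
4. M.-F. Balcan and N. J. A. Harvey. Submodular functions: learnability, structure, and optimization. arXiv:1008.2159. Preliminary version in *STOC*, 2011.
5. S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*, 2015.
6. E. Ben-Sasson and N. Zewi. From affine to two-source extractors via approximate duality. In *STOC*, 2011.
7. A. Borodin, H. C. Lee, and Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. In *PODS*, 2012.
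8. G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.
9. C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.
10. M. Ghadiri, R. Santiago, and B. Shepherd. Beyond submodular maximization via one-sided smoothness. In *SODA*, 2021. arXiv:1904.09216.
11. A. Gyárfás, A. Hubenko, and J. Solymosi. Large cliques in $C_4$-free graphs. *Combinatorica*, 22(2), 2002.
12. P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017. arXiv:1607.02986.
13. R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.
14. T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
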